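# Necessary and Sufficient Conditions and Generalized Optimal Feedbacks for Forward-Backward Stochastic Systems with Random Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of fully coupled forward-backward stochastic differential equations with random jumps (FBSDEJs). Every coefficient may depend on the control and on both martingale integrands, and no convexity or differentiability is required. We assume deterministic Lipschitz coefficients, locally Lipschitz costs of quadratic growth, and $L^2$ well-posedness, all uniformly in the control. We prove that the optimal value is the supremum of the lower bounds given by smooth subsolutions of one Hamilton–Jacobi inequality. This yields a necessary and sufficient optimality condition. We then introduce time-changed generalized processes and show that each is a limit of ordinary ones. An optimal generalized process exists, and can be chosen in state feedback form, exactly when some minimizing sequence has uniformly square-integrable terminal states. This always holds without jumps, and it holds with jumps under a structural condition. It can fail when the jump coefficient is linear in the Brownian integrand. We also determine the effect of noise that appears in no coefficient. In an explicit linear quadratic example such noise lowers the optimal cost, and the Euler discretization converges to the wrong value.

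## 1. Introduction

### 1.1. Basic Notation

Let the filtration of $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbf P)$ be the augmented filtration of two independent objects:

(i) a $d$-dimensional Brownian motion $W$, with $d\ge1$;

(ii) a Poisson random measure $N$ with marks in a Polish space $\mathbf E$ and compensator $\pi(de)dt$.

The measure $\pi$ is $\sigma$-finite and may be zero. The compensated measure is $\widetilde N$. The norms of $L^2(\pi)$ and $L^1(\pi)$ are written $\|\cdot\|$ and $\|\cdot\|_1$.

Fix $T>0$ and a nonempty Borel subset $\mathbf U$ of a Euclidean space. An admissible control is a predictable $\mathbf U$-valued process. With $q=n+m$, we write
$$\theta=(x,y,z,c)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^{m\times d}\times L^2(\pi;\mathbf R^m),\qquad \xi=(x,y)\in\mathbf R^q,\qquad v=(z,c,u),$$
$$\rho(\xi)=1+|\xi|^2,\qquad \langle\theta\rangle^2=\rho(\xi)+|z|^2+\|c\|^2 .$$
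Functions of $(t,\theta,u)$ are also written as functions of $(t,\xi,v)$. For a process $\Theta=(x,y,z,c)$, with $\xi$ càdlàg adapted and $(z,c)$ predictable, put
$$\|\Theta\|^2=\mathbb E\Big[\sup_{t\le T}|\xi(t)|^2+\int_0^T(|z|^2+\|c\|^2)\,dt\Big].$$
Integrands are evaluated at $\xi(t-)$. The constant $C$ may change from line to line and never depends on the control.

### 1.2. The Optimal Control Problem and the Basic Assumptions

The state equation is
$$\begin{aligned}
dx&=b(t,\Theta,u)\,dt+\sigma(t,\Theta,u)\,dW+\int_{\mathbf E}g(t,\Theta,u)(e)\,\widetilde N(de\,dt),& x(0)&=a,\\
-dy&=f(t,\Theta,u)\,dt-z\,dW-\int_{\mathbf E}c(e)\,\widetilde N(de\,dt),& y(T)&=h(x(T)),
\end{aligned}\tag{1.1}$$
where $g$ takes values in $L^2(\pi;\mathbf R^n)$. The cost is
$$J(u)=\mathbb E\Big[\int_0^Tl(t,\Theta,u)\,dt+\phi(x(T))\Big]+\gamma(y(0)).\tag{1.2}$$

**Problem C.** Minimize $J$ over the admissible controls. The infimum is denoted by $J_*$.

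All data are deterministic Borel functions. Below, $L$ is a constant and $\varpi$ is nondecreasing, with $\varpi(0)=\varpi(0+)=0$.

**(H1)** The map $h$ is Lipschitz. For $\psi=b,\sigma,g,f$, we have $|\psi(t,0,u)|\le L$ and
$$|\psi(t,\theta,u)-\psi(t',\theta',u)|\le L|\theta-\theta'|+\varpi(|t-t'|)\langle\theta\rangle .$$

**(H2)** For $\psi=l,\phi,\gamma$, we have $|\psi(t,0,u)|\le L$ and
$$|\psi(t,\theta,u)-\psi(t',\theta',u)|\le L(\langle\theta\rangle+\langle\theta'\rangle)|\theta-\theta'|+\varpi(|t-t'|)\langle\theta\rangle^2 .$$

The costs may have either sign. A *trial pair* $(\Theta,u)$ consists of an admissible control and a process of the form
$$dx=\tilde b\,dt+\tilde\sigma\,dW+\int_{\mathbf E}\tilde g\,\widetilde N(de\,dt),\qquad -dy=\tilde f\,dt-z\,dW-\int_{\mathbf E}c\,\widetilde N(de\,dt),$$
with deterministic initial values, with $\|\Theta\|<\infty$, and with finite residual
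$$\begin{aligned}\operatorname{Res}(\Theta,u)^2=|x(0)-a|^2+\mathbb E\Big[&\Big(\int_0^T(|\tilde b-b|+|\tilde f-f|)\,dt\Big)^2\\&+\int_0^T(|\tilde\sigma-\sigma|^2+\|\tilde g-g\|^2)\,dt+|y(T)-h(x(T))|^2\Big].\end{aligned}$$
Here $b,\sigma,g,f$ are evaluated along $(\Theta,u)$.

**(H0)** For each admissible $u$, equation (1.1) has a solution $\Theta^u$ of finite norm, and every trial pair satisfies
$$\|\Theta-\Theta^u\|\le L\operatorname{Res}(\Theta,u).$$

Following Shi [1], we take well-posedness as a hypothesis. We state its stability estimate for arbitrary perturbations of the equation. This is the usual a priori estimate for decoupled systems, and for systems satisfying the monotonicity conditions of [2, 3] uniformly in $u$.

The next condition is used only in Theorem 2.4(iii). In it, $c$ varies and the other arguments are fixed.

**(H3)** We have
$$|b(c)-b(c')|+|f(c)-f(c')|\le L\|c-c'\|_1,\qquad |\sigma(c)-\sigma(c')|\le L\min\{\|c-c'\|_1,\rho^{1/2}\}.$$
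Moreover, $g(c)=g(c')$ a.e. on $\{c=c'\}$, and $|g(c)(e)|\le L(\rho^{1/2}+|c(e)|)$.

Thus $b,f,\sigma$ may grow linearly in $z$, and $g$ may grow linearly in $c(e)$. Linear growth of $g$ in $z$, or of $\sigma$ in $c$, is excluded.

### 1.3. Earlier Developments and Contributions

Peng [4] proved the general maximum principle for diffusions, and Tang and Li [5] treated jumps. For forward-backward systems, Wu [6] and Yong [7] regarded $z$ as a control and the terminal condition as a constraint. This reduction goes back to [8, 9]. Shi [1] applied it to (1.1), and ended his linear quadratic example by pointing to the difficulty of obtaining a state feedback.

Global maximum principles that account for the response of $z$ to a spike were later proved by Hu [10] and by Hu, Ji and Xue [11]. Wang, Si and Shi [12] treated jumps with progressive controls. The coupled results [11, 12] need twice differentiable data and small coupling, and [12] needs $g$ independent of $z$. For forward equations with controlled jumps, see also [13]. All these conditions presuppose an optimal control and are not sufficient in general.

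Less is known about existence. Buckdahn, Labed, Rainer and Tamer [14] treat a decoupled system with scalar cost $y(0)$ under a convexity condition. Bahlali, Gherbal and Mezerdi [15] take a generator independent of $z$. The coupled result [16] concerns the cost $y(0)$ and a nondegenerate diffusion independent of $z$. Kršek and Possamaï [17] use measure-valued controls in a related contracting problem. The common difficulty is that $(z,c)$ has no compactness.

We prove three results.

* Theorem 2.1 gives a necessary and sufficient optimality condition under (H0)–(H2).
* Theorem 2.4 gives, under the same assumptions, an extension of Problem C with the same value and an exact criterion for an optimal generalized feedback. The criterion holds under (H3).
* Theorem 2.5 identifies the value after an independent Brownian motion or infinite-activity Poisson measure is added to the filtration, provided (H0) persists.

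To our knowledge, these results are new even without jumps.

Several tools come from elsewhere. Duality with smooth subsolutions for forward problems is due to Vinter and Lewis [18] and Fleming and Vermes [19]. We use Krylov's shaking of the coefficients [20], with affine maps in place of translations. Time changes for unbounded controls appear in [21, 22], and our treatment of concentration is in the spirit of DiPerna and Majda [23]. The closed loop is built with a theorem of Kurtz and Stockbridge [24].

Section 2 states the results, Section 3 proves them, Section 4 solves an example, and Section 5 concludes.

## 2. The Main Results and Some Special Cases

Put
$$B=\begin{pmatrix}b\\-f\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\sigma\\z\end{pmatrix},\qquad \Upsilon=\begin{pmatrix}g\\c\end{pmatrix}.$$
Let $\mathcal W$ be the set of $w\in C^\infty([0,T]\times\mathbf R^q)$ for which $w/\rho$, $w_t/\rho$ and $D^2w$ are bounded. For $w\in\mathcal W$ define
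$$\mathcal A^vw=w_t+Dw\cdot B+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top D^2w)+\int_{\mathbf E}\big[w(t,\xi+\Upsilon(e))-w-Dw\cdot\Upsilon(e)\big]\pi(de).$$
We call $w\in\mathcal W$ a *subsolution*, and write $w\in\mathcal S$, if
$$\mathcal A^vw(t,\xi)+l(t,\xi,v)\ge0\quad\text{for all }(t,\xi,v),\qquad w(T,x,h(x))\le\phi(x)\quad\text{for all }x.\tag{2.1}$$
Set $\mathcal D(w)=\inf_y\,[w(0,a,y)+\gamma(y)]$.

**Theorem 2.1.** *Assume (H0)–(H2). Then*
$$J_*=\sup_{w\in\mathcal S}\mathcal D(w).\tag{2.2}$$
*Consequently, a control $\bar u$, with state $\bar\xi$ and $\bar v=(\bar z,\bar c,\bar u)$, is optimal if and only if for each $\varepsilon>0$ there is $w\in\mathcal S$ such that*
$$\mathbb E\int_0^T\big[\mathcal A^{\bar v}w(t,\bar\xi)+l(t,\bar\xi,\bar v)\big]dt\le\varepsilon,\tag{2.3}$$
$$\mathbb E[\phi(\bar x(T))-w(T,\bar\xi(T))]\le\varepsilon,\qquad w(0,a,\bar y(0))+\gamma(\bar y(0))\le\mathcal D(w)+\varepsilon.\tag{2.4}$$

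By (2.1), condition (2.3) says that $\bar v$ maximizes $-(\mathcal A^vw+l)$ over *all* $(z,c,u)$, up to an error of integral at most $\varepsilon$. The conditions (2.4) are transversality conditions.

**Remark 2.2.** The function $w$ cannot be replaced by the adjoint processes of [1]. Take
$$\mathbf U=\{0,1\},\quad a=0,\quad b=f=g=0,\quad \sigma=u,\quad h(x)=x,\quad \phi=\gamma=0,\quad l=2z^2-u^2 .$$
Then $z=u$ and $J(u)=\mathbb E\int_0^T u^2dt$, so $\bar u=0$ is optimal. All the adjoint processes of [1, Theorem 2.1] vanish, and its maximum condition at $u=1$ reads $-1\ge0$. That theorem therefore does not hold as stated. It omits the response of $z$ found in [10].

In this example $w=2(y-x)^2$ gives $\mathcal A^vw+l\ge(2z-u)^2$, and it satisfies (2.3)–(2.4) with $\varepsilon=0$.

We turn to existence. Along a minimizing sequence, $(z,c)$ may oscillate or concentrate. We therefore run the system in the clock $ds=\langle\Theta\rangle^2dt$ and record its local characteristics.

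Let $\mathbf J=[0,\infty]\times S^{q-1}$, with coordinates $(r,\omega)$. This space is compact. Define $k(t,\xi,v)=(\alpha,\beta,M,\ell)$ by
$$(\alpha,\beta,\ell)=\frac{(1,B,l)}{\langle\theta\rangle^2},\qquad M=\frac1{\langle\theta\rangle^2}\Big[\sum_{j=1}^d|\Sigma^j|^2\delta_{(0,\Sigma^j/|\Sigma^j|)}+\int_{\mathbf E}|\Upsilon|^2\delta_{(|\Upsilon|,\Upsilon/|\Upsilon|)}\,d\pi\Big].$$
Here $\Sigma^j$ are the columns of $\Sigma$, and zero vectors contribute nothing.

Let $\overline K(t,\xi)$ be the closed convex hull of the points $k(t,\xi,v)$ as $v$ varies, with the weak topology on measures. Put
$$K(t,\xi)=\{k\in\overline K(t,\xi):M(r=\infty)=0\}.$$
By (H1), (H2) and concavity of the square root, every $k\in\overline K(t,\xi)$ satisfies
$$0\le\alpha\le1/\rho(\xi),\qquad|\beta|\le C\sqrt\alpha,\qquad M(\mathbf J)+|\ell|\le C.\tag{2.5}$$
So all these sets lie in one compact metrizable convex set $\mathbf K$ of quadruples with $\alpha\ge0$ and $M\ge0$.

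**Definition 2.3.** A *generalized process* consists of a filtered probability space, a stopping time $S$ with $\mathbb ES<\infty$, a progressive process $k_s=(\alpha_s,\beta_s,M_s,\ell_s)$, and a special semimartingale $\xi_s=(x_s,y_s)$ on $[0,S]$. With $\tau_s=\int_0^s\alpha_{s'}\,ds'$, we require:

(a) $k_s\in K(\tau_s,\xi_s)$ for a.e. $s<S$;

(b) $\xi$ has drift $\beta_s$ and diffusion matrix $\int_{\{r=0\}}\omega\omega^\top dM_s$, and its jump kernel is the image of $r^{-2}\mathbf 1_{\{0<r<\infty\}}M_s$ under $(r,\omega)\mapsto r\omega$;

(c) $\xi_0=(a,y_0)$ is deterministic, $\tau_S=T$, and $y_S=h(x_S)$.

Its cost is
$$\widehat J=\gamma(y_0)+\mathbb E\Big[\int_0^S\ell_s\,ds+\phi(x_S)\Big].$$

Every solution of (1.1) becomes a generalized process with the same cost after the above change of clock. The process $\tau$ is physical time. Where $\alpha=0$, the state moves while physical time stands still.

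**Theorem 2.4.** *Assume (H0)–(H2).*

*(i) For every generalized process there are admissible controls $u_i$ such that:*

* *$J(u_i)\to\widehat J$ and $y^{u_i}(0)\to y_0$;*
* *$x^{u_i}(T)\to x_S$ in law, with convergence of second moments;*
* *$\mathbb E\int_0^TF(t,\xi^{u_i})\,dt\to\mathbb E\int_0^SF(\tau,\xi)\,d\tau$ for every bounded continuous $F$.*

*In particular, the infimum of $\widehat J$ equals $J_*$.*

*(ii) The following are equivalent.*

* *(a) For some minimizing sequence, the variables $|x^{u_i}(T)|^2$ are uniformly integrable.*
* *(b) Some generalized process has cost $J_*$.*
* *(c) There are a Borel map $\hat k(t,\xi)\in K(t,\xi)$ and a generalized process of cost $J_*$ with $k_s=\hat k(\tau_s,\xi_s)$.*

*(iii) If (H3) holds, then $\sup_t|\xi^u(t)|^2$ is uniformly integrable over all admissible $u$. Hence (a)–(c) hold.*

Finally, enlarge the filtration by an independent Brownian motion $W^0$, by an independent Poisson measure with characteristic measure $\pi^0$, or by both. Suppose this noise does not drive $x$, and no coefficient or cost depends on the new integrands $(z^0,c^0)$ of $y$. We call such noise *idle* and denote the new optimal value by $J_*^+$. Put
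$$J_*^{\rm cx}=\sup\{\mathcal D(w):w\in\mathcal S,\ w\text{ convex in }y\}.$$

**Theorem 2.5.** *Assume (H1), (H2), and (H0) for both the original and the enlarged system. Then*
$$J_*^{\rm cx}\le J_*^+\le J_*.$$

*(i) If $W^0$ is present or $\pi^0$ is infinite, then $J_*^+=J_*^{\rm cx}$.*

*(ii) Suppose that $|\sigma|+\|g\|=o(|z|)$ and $\max(l,0)=o(|z|^2)$ as $|z|\to\infty$, with the other arguments fixed. Then all three values coincide.*

We record some special cases.

**(1) Systems without jumps.** When $\pi=0$, (H3) is void. So (H0)–(H2) alone give an optimal generalized feedback, in all dimensions and with any Lipschitz dependence of $\sigma$ on $z$.

**(2) Controlled BSDEJs and decoupled FBSDEJs.** Here (H0) follows from (H1). Condition (H3) holds if $|g(e)|\le L(1+|x|)$ and $f$ is a Lipschitz function of finitely many integrals of $c$ against kernels in $L^2(\pi)\cap L^\infty(\pi)$.

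**(3) The linear quadratic problem of [1, Section 4].** Assume its monotonicity condition, with $\mathbf U$ bounded and $\pi$ finite. Let $c$ enter $b,f,\sigma$ through $\int c\,d\pi$, and $l$ through $\|c\|^2$. Theorem 2.1 applies. An optimal generalized feedback exists if the two cross coefficients, called $g_3$ and $\sigma_4$ there, vanish.

## 3. Problem Reduction and the Proofs of the Main Theorems

Steps 1–3 prove Theorem 2.1, Steps 4–7 prove Theorem 2.4, and Step 8 proves Theorem 2.5. We extend the data outside $[0,T]$ by their values at the endpoints.

**Step 1 (trial pairs and a longer horizon).** Let $J(\Theta,u)$ be the expression (1.2) evaluated along a trial pair. Applying (H0) first to $\Theta=0$ and then together with (H2), we get
$$\sup_u\|\Theta^u\|\le C,\qquad |J(\Theta,u)-J(u)|\le C\operatorname{Res}\,(1+\operatorname{Res}).\tag{3.1}$$

Smoothing in time will require a slightly longer horizon. The last piece of a trajectory cannot simply be discarded, because $(z,c)$ may concentrate there.

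**Lemma 3.1.** *Let $0\le s\le1$ and let $(\Theta,u)$ be a trial pair on $[0,T+s]$. Compute its norm, residual and cost with this horizon, and put*
$$\mathcal N=1+\|\Theta\|,\qquad R=\operatorname{Res}(\Theta,u)+(\sqrt s+\varpi(s))\mathcal N.$$
*Then $\mathcal N\le C(1+R)$ and $J(\Theta,u)\ge J_*-CR(1+R)$.*

*Proof.* For $s=0$, use (H0) and (3.1). Let $s>0$. The horizon contains at least $T/s$ disjoint intervals of length $s$. One of them, $I=(t_0,t_0+s]$, satisfies
$$\mathbb E\int_I\langle\Theta\rangle^2dt\le Cs\mathcal N^2.$$
By (H1) and Doob's inequality,
$$\mathbb E\sup_{t\in I}|\xi(t)-\xi(t_0)|^2\le CR^2.\tag{3.2}$$

Delete $I$. That is, leave the pair unchanged up to $t_0$, and for $t_0<t\le T$ put
$$\tilde v(t)=v(t+s),\qquad \tilde\xi(t)=\xi(t+s)-\xi(t_0+s)+\xi(t_0).$$
The noise increments outside $I$, joined together, form a copy of $(W,N)$ on $[0,T]$. This copy is independent of the increments inside $I$. For almost every fixed value of the latter, $(\tilde\Theta,\tilde u)$ is a trial pair for the copy. Hence (H0) and (3.1) apply to it.

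By (H1) and (3.2), the mean of its squared residual is at most $CR^2$. Therefore the mean of $\|\tilde\Theta\|^2$ is at most $C(1+R^2)$, and its mean cost is at least $J_*-CR(1+R)$.

The choice of $I$ and (3.2) now give $\mathcal N\le C(1+R)$. By (H2), the deletion changes the mean cost by at most $CR(\mathcal N+R)$. This proves the second assertion. ∎

**Step 2 (a penalized and shaken forward problem).** Fix $\eta\in(0,1)$, a large $\lambda$ and a small $\varepsilon$. Put
$$\Phi(x,y)=\phi(x)-\eta(1+|x|^2)+\lambda|y-h(x)|^2,\qquad\varpi_\varepsilon=\sqrt\varepsilon+\varpi(\varepsilon).$$
A *shake* is a pair $(s,P)$, where $0\le s\le\varepsilon$ and $P\xi=A\xi+p$ is an affine map with $|A-I|+|p|\le\varepsilon$.

Consider a forward problem with state $\xi'$. Its control is a predictable process $(v,s,P)$ with $(z,c)$ square integrable. Writing $\xi=P^{-1}\xi'$, its dynamics are
$$d\xi'=AB(t+s,\xi,v)\,dt+A\Sigma(t+s,\xi,v)\,dW+\int_{\mathbf E}A\Upsilon(t+s,\xi,v)\,\widetilde N(de\,dt).\tag{3.3}$$
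The running cost is $l(t+s,\xi,v)$ and the terminal cost is $\Phi(\xi'(T))$. Let $V(t,\xi_0')$ be the value for $-\varepsilon\le t\le T$.

We index the controls and the noise by the time elapsed since $t$. For a fixed control, the standard $L^2$ estimates show that the cost is continuous in $(t,\xi_0')$. Hence $V$ is upper semicontinuous.

Each trajectory of (3.3) gives a trial pair $(\Theta',u)$. Its integrands $z',c'$ are the $y$-components of $A\Sigma$ and $A\Upsilon$. If the initial time $t$ is negative, translate the trajectory to $[0,T-t]$. If $t$ is positive, keep the state constant on $[0,t]$.

For small $\varepsilon$, (H1) gives $|\theta-\theta'|\le C\varepsilon\langle\theta'\rangle$. Put $R_T=\|y'(T)-h(x'(T))\|_{L^2(\mathbf P)}$. The quantity $R$ of Lemma 3.1 then satisfies
$$R\le C\varpi_\varepsilon\mathcal N+R_T+C\rho(\xi_0')^{1/2}.\tag{3.4}$$
For small $\varepsilon$, that lemma gives $\mathcal N^2\le C(\rho(\xi_0')+R_T^2)$. The cost is at least $\lambda R_T^2-C\mathcal N^2$, so $V\ge-C\rho$ once $\lambda$ is large. A constant control with $z=c=0$ gives upper bounds. Altogether,
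$$|V|\le C\lambda\rho,\qquad V(T-s,\cdot)\le\Phi+C\lambda\sqrt\varepsilon\,\rho\quad(0\le s\le\varepsilon).\tag{3.5}$$

Now start from $(-s,P(a,y))$, where $(s,P)$ is a fixed shake and $y$ is arbitrary. There is no constant initial piece, and $|x_0'-a|+|y_0'-y|\le C\varepsilon\mathcal N$. So the last term of (3.4) can be omitted, and $\mathcal N\le C(1+R_T)$. By Lemma 3.1 and (H2), the cost plus $\gamma(y)$ is at least
$$J_*-CR_T(1+R_T)-C(\varpi_\varepsilon+\eta)(1+R_T^2)+\lambda R_T^2.$$
Minimizing over $R_T\ge0$, we obtain
$$V(-s,P(a,y))+\gamma(y)\ge J_*-C(\varpi_\varepsilon+\eta+\lambda^{-1}).\tag{3.6}$$
The constant does not depend on $y,\varepsilon,\eta$ or $\lambda$.

We also need one dynamic programming inequality. If a constant control is used on $[t,t+\delta]$, then
$$V(t,\xi_0')\le\mathbb E\Big[\int_t^{t+\delta}l\,dt'+V(t+\delta,\xi'(t+\delta))\Big].\tag{3.7}$$
To prove it, take a continuous majorant $\psi\ge V(t+\delta,\cdot)$ of quadratic growth, and $\iota>0$. Each point has a neighborhood on which a single control costs at most $\psi+\iota$. Cover a closed ball by finitely many such neighborhoods and paste the corresponding controls at time $t+\delta$. Outside the ball, use a constant control with $z=c=0$. Let the radius tend to infinity, then $\iota\downarrow0$, and finally $\psi\downarrow V(t+\delta,\cdot)$.

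**Step 3 (averaging over affine maps).** Let $\chi$ be a smooth probability density with compact support in the interior of the set of shakes. Define
$$w(t,\xi)=\int V(t-s,P\xi)\,\chi(s,P)\,ds\,dP.$$

We first show that $w\in\mathcal W$. Regard $P$ as a $q\times(q+1)$ matrix acting on $(\xi,1)$. Fix $\xi_0$, and for small $\zeta\in\mathbf R^q$ put
$$Q_\zeta=I+\frac1{\rho(\xi_0)}\begin{pmatrix}\zeta\\0\end{pmatrix}\begin{pmatrix}\xi_0\\1\end{pmatrix}^{\!\top}.$$
This matrix maps $(\xi_0,1)$ to $(\xi_0+\zeta,1)$. A change of variables gives
$$w(t,\xi_0+\zeta)=\int V(t',P\xi_0)\,\chi(t-t',PQ_\zeta^{-1})\,|\det Q_\zeta|^{-q}\,dt'\,dP.$$
Thus $w$ is smooth. Each $\zeta$-derivative at $0$ gains a factor $\rho(\xi_0)^{-1/2}$. By (3.5), $\rho^{j/2-1}|\partial_t^iD^jw|$ is bounded for all $i,j$, so $w\in\mathcal W$.

Next, fix $(t,\xi,v)$ with $t<T$. Let $\xi(\cdot)$ solve the forward equation with coefficients $(B,\Sigma,\Upsilon)$ and constant control $v$, starting from $(t,\xi)$. For a fixed shake, $P\xi(\cdot+s)$ solves (3.3) from $(t-s,P\xi)$. Averaging (3.7) therefore gives
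$$w(t,\xi)\le\mathbb E\Big[\int_t^{t+\delta}l(t',\xi(t'),v)\,dt'+w(t+\delta,\xi(t+\delta))\Big].$$
Itô's formula and $\delta\downarrow0$ yield $\mathcal A^vw+l\ge0$. This extends to $t=T$ by continuity.

By (3.5) and the local Lipschitz bound on $\Phi$,
$$w(T,x,h(x))\le\phi(x)+(C\lambda\sqrt\varepsilon-\eta)(1+|x|^2).$$
So $w\in\mathcal S$ when $\varepsilon$ is small in terms of $\lambda$ and $\eta$. By (3.6),
$$\mathcal D(w)\ge J_*-C(\varpi_\varepsilon+\eta+\lambda^{-1}).$$
Hence $\sup_{\mathcal S}\mathcal D\ge J_*$.

Conversely, take $w\in\mathcal S$ with $\mathcal D(w)>-\infty$ and any admissible $u$. Since $|\mathcal A^vw|\le C_w\langle\theta\rangle^2$, the local martingale in Itô's formula is dominated by an integrable variable. Therefore
$$\begin{aligned}J(u)-\mathcal D(w)={}&\mathbb E\int_0^T(\mathcal A^vw+l)\,dt+\mathbb E[\phi(x(T))-w(T,\xi(T))]\\&+\big[w(0,a,y(0))+\gamma(y(0))-\mathcal D(w)\big].\end{aligned}$$
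All three terms are nonnegative. This proves (2.2) and the criterion (2.3)–(2.4). Theorem 2.1 is proved.

**Step 4 (approximation of generalized processes).** For $w\in\mathcal W$ put
$$\delta^2w(t,\xi;r,\omega)=\frac{w(t,\xi+r\omega)-w(t,\xi)-r\,Dw(t,\xi)\cdot\omega}{r^2},$$
with value $\frac12\omega^\top D^2w\,\omega$ at $r=0$ and value $0$ at $r=\infty$. This function is bounded, and it is continuous where $r<\infty$. Define
$$\mathcal A^kw=\alpha w_t+\beta\cdot Dw+\int_{\mathbf J}\delta^2w\,dM.$$
Then $\mathcal A^{k(t,\xi,v)}w=\mathcal A^vw/\langle\theta\rangle^2$.

The map $k\mapsto\mathcal A^kw$ is linear, and it is continuous at each $k$ with $M(r=\infty)=0$. So any nonstrict linear inequality between $\mathcal A^kw$, $\alpha$ and $\ell$ that holds for all $k(t,\xi,v)$ holds on $K(t,\xi)$.

Consider a generalized process. By (2.5), $\int_0^S|\beta|\,ds\le C\sqrt{TS}$, and the martingale part of $\xi$ has predictable bracket at most $CS$. Hence $\mathbb E\sup_s\rho(\xi_s)<\infty$. Also $|\mathcal A^kw|\le C_w$ by (2.5). Itô's formula gives
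$$\mathbb Ew(T,\xi_S)-w(0,a,y_0)=\mathbb E\int_0^S\mathcal A^{k_s}w(\tau_s,\xi_s)\,ds.\tag{3.8}$$

Choose finitely many $F_j\in C_c^\infty(\mathbf R^{1+q})$ and $G_j\in C_c^\infty(\mathbf R^n)\cup\{|\cdot|^2\}$. Let $I(u)$ be the vector with entries
$$J(u)-\gamma(y(0)),\qquad\mathbb E\int_0^TF_j(t,\xi)\,dt,\qquad\mathbb EG_j(x(T)).$$
Let $\widehat I$ be the corresponding vector of the generalized process, with $d\tau$ in place of $dt$. Let $\mathcal C$ be the set of limits of $I(u_i)$ along sequences with $y^{u_i}(0)\to y_0$. It is compact by (3.1).

*The set $\mathcal C$ is convex.* Take controls $u^1,u^2$ with $|y^{u^j}(0)-y_0|\le\iota$. Build a trial pair that stays at $(a,y_0)$ until time $\delta$. It then chooses $j\in\{1,2\}$ according to the sign of $W^1(\delta)$. After time $\delta$ it follows $(\Theta^{u^j},u^j)(t-\delta)$, computed from the shifted noise, with $y_0-y^{u^j}(0)$ added to $y$.

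As $\delta\downarrow0$, its residual is at most $C\iota+o(1)$. Its vector $I$ is within $C\iota+o(1)$ of $\frac12(I(u^1)+I(u^2))$. By (H0), the true solution for this control has the latter property too, and its $y(0)$ is within $C\iota+o(1)$ of $y_0$. So $\mathcal C$ is midpoint convex. Being closed, it is convex.

*The vector $\widehat I$ lies in $\mathcal C$.* For a vector $p$ and $\kappa>0$, the cost $p\cdot I(u)+\kappa|y(0)-y_0|^2$ has the form (1.2) and satisfies (H2). Its running cost has the form $p_0l+\sum p_jF_j$. Each subsolution $w$ for this cost satisfies
$$\mathcal A^kw+p_0\ell+\alpha\sum p_jF_j\ge0\quad\text{on }K.$$
By (3.8), $w(0,a,y_0)\le p\cdot\widehat I$. Theorem 2.1 now gives
$$\inf_u\big[p\cdot I(u)+\kappa|y^u(0)-y_0|^2\big]\le p\cdot\widehat I.$$
Let $\kappa\to\infty$. Since $I$ is bounded, $\mathcal C$ is nonempty and $\min_{I\in\mathcal C}p\cdot I\le p\cdot\widehat I$. As $p$ is arbitrary, separation gives $\widehat I\in\mathcal C$.

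A diagonal argument over countable dense families of the $F_j$ and $G_j$ proves Theorem 2.4(i). Convergence in law together with convergence of second moments implies uniform integrability of the squares. So (b) implies (a). Clearly (c) implies (b). The next two steps show that (a) implies (c).

**Step 5 (the limit of a minimizing sequence).** The set $\mathbf Z=\{(t,\xi,k):k\in\overline K(t,\xi)\}$ is closed, because $k(t,\xi,v)$ is continuous in $(t,\xi)$ uniformly in $v$. For $\alpha,\beta,\ell$, this continuity follows from (H1) and (H2).

For $M$, take $F\in C(\mathbf J)$. Let $F_1(j)$ be either $|j|^2F(|j|,j/|j|)$ or $|j|^2F(0,j/|j|)$. Uniform continuity of $F$ gives, for each $\iota>0$,
$$|F_1(j)-F_1(j')|\le\iota(|j|^2+|j'|^2)+C_\iota|j-j'|^2.$$
Apply this to $\Upsilon(e)$ and $\Sigma^j$, and use (H1).

Let $u_i$ be as in (a). Let $\nu_i$ be the law of $(T,\xi^{u_i}(T))$, and define a measure $\mu_i$ on $\mathbf Z$ by
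$$\int F\,d\mu_i=\mathbb E\int_0^TF\big(t,\xi^{u_i},k(t,\xi^{u_i},v^{u_i})\big)\langle\Theta^{u_i}\rangle^2dt.$$
These measures have bounded mass by (3.1). For $w\in\mathcal W$,
$$\int\mathcal A^kw\,d\mu_i=\int w\,d\nu_i-w(0,a,y^{u_i}(0)).\tag{3.9}$$

We show that no mass escapes. Since $\mathcal A^v\rho=2\xi\cdot B+|\Sigma|^2+\|\Upsilon\|^2$, there is $C_0>0$ with
$$\mathcal A^v\rho\ge\tfrac12\langle\theta\rangle^2-C_0\rho.\tag{3.10}$$
For $R\ge1$ let $\psi(r)=r^2/(r+R)$. This function is convex, and $\psi\le r\psi'\le2\psi$. Writing $\rho'=\rho(\xi+\Upsilon(e))$, we get
$$\mathcal A^v\big(e^{2C_0t}\psi(\rho)\big)\ge\tfrac12\psi'(\rho)\langle\theta\rangle^2+\int_{\mathbf E}\big[\psi(\rho')-\psi(\rho)-\psi'(\rho)(\rho'-\rho)\big]d\pi.$$
The bracket is nonnegative. If $\rho\ge R$, then $\psi'(\rho)\ge3/4$. If $\rho\le R$, then $\psi'(\rho)\le3/4$ and the bracket is at least $\rho'/4-R$. In that case it is at least $|\Upsilon|^2/8$ wherever $|\Upsilon|\ge8\sqrt R$.

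Using (3.9) and $M(\mathbf J)\le C$, we conclude that
$$\mu_i(\rho\ge R)+\int M(r\ge8\sqrt R)\,d\mu_i\le C\int\frac{\rho^2}{\rho+R}\,d\nu_i.\tag{3.11}$$
By (a) and the terminal condition, the right side tends to $0$ as $R\to\infty$, uniformly in $i$.

Pass to a subsequence with $\mu_i\to\mu$ and $\nu_i\to\nu$ weakly, and $y^{u_i}(0)\to y_0$. The measure $\nu$ is carried by $\mathcal T=\{t=T,\ y=h(x)\}$. By (3.11), $\int M(r=\infty)\,d\mu=0$.

If $\delta^2w$ is cut off continuously for large $r$, the integrand in (3.9) becomes bounded and continuous on $\mathbf Z$. The error of this cutoff is uniformly small by (3.11). Hence
$$\int\mathcal A^kw\,d\mu=\int w\,d\nu-w(0,a,y_0),\qquad\int\ell\,d\mu+\int\phi\,d\nu+\gamma(y_0)=J_*.\tag{3.12}$$

Let $\mu_0$ be the $(t,\xi)$-marginal of $\mu$, and let $\hat k(t,\xi)$ be the barycenter of the conditional law of $k$. Then $\hat k$ is Borel and $\hat k\in K$ holds $\mu_0$-a.e. On the exceptional set, replace $\hat k$ by $k(t,\xi,v_0)$ for a fixed $v_0$. By linearity, (3.12) remains true with $\mu_0$ and $\hat k$ in place of $\mu$ and $k$.

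**Step 6 (the closed loop).** We use the compact case of [24, Theorem 2.2].

**Lemma 3.2 (Kurtz–Stockbridge).** *Let $\mathbf S$ and $\mathbf A$ be compact metric spaces, and let $\mathcal E$ be a dense subalgebra of $C(\mathbf S)$ containing $1$. Let $\mathcal G:\mathcal E\to C(\mathbf S\times\mathbf A)$ be linear, with $\mathcal G1=0$, and suppose it satisfies the positive maximum principle for each fixed action. Suppose a probability measure $\mathsf m=\mathsf m_0(d\mathsf x)\,\mathsf q(\mathsf x,d\mathsf a)$ satisfies $\int\mathcal GF\,d\mathsf m=0$ for all $F\in\mathcal E$. Then there is a stationary process $X$ with marginal $\mathsf m_0$ such that*
$$F(X_s)-\int_0^s\!\!\int\mathcal GF(X_{s'},\mathsf a)\,\mathsf q(X_{s'},d\mathsf a)\,ds'$$
*is a martingale for every $F\in\mathcal E$.*

Since $\mathbf S$ is compact, $X$ may be taken càdlàg.

Let $\mathbf S$ be the one-point compactification of $\mathbf R^{1+q}$, together with an isolated point $\partial$. Let $\mathbf A=\mathbf K\sqcup\{\dagger\}$. Let $\mathcal E$ consist of the functions that are a constant plus a $C_c^\infty$ function away from $\partial$, with an arbitrary value at $\partial$. Define $\mathcal GF$ to be:

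* $\mathcal A^kF$ under the action $k$ at a finite point, and $0$ under this action at infinity;
* $F(\partial)-F$ under the action $\dagger$, away from $\partial$;
* $F(0,a,y_0)-F(\partial)$ at $\partial$, under every action.

For $F\in\mathcal E$, the kernel $\delta^2F$ is continuous up to $r=\infty$, and it tends to zero uniformly as $(t,\xi)\to\infty$. So $\mathcal GF$ is continuous. The positive maximum principle is immediate. By (3.12), the measure
$$\mu+\nu\otimes\delta_\dagger+\delta_{(\partial,\dagger)}$$
annihilates every $\mathcal GF$. Let $\Lambda$ be its total mass, and apply Lemma 3.2 to its normalization.

Put $\vartheta=d\nu/d(\mu_0+\nu)$, chosen to vanish off $\mathcal T$. At finite points, $X$ moves with generator $(1-\vartheta)\mathcal A^{\hat k}$ and is sent to $\partial$ at rate $\vartheta$. From $\partial$ it restarts at $(0,a,y_0)$ at rate one. The restart times $s_j$ have mean intensity $1/\Lambda$.

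Define the Palm probability
$$\mathbf P^0(\cdot)=\Lambda\,\mathbb E\sum_{s_j\le1}\mathbf 1\{X_{s_j+\cdot}\in\cdot\}.$$
The $s_j$ are stopping times, so $\mathbf P^0$ solves the same martingale problem, started at $(0,a,y_0)$.

Let $\zeta$ be the first time at which $\partial$ is reached. Excursions from distinct restart times occupy disjoint time intervals. By stationarity, for $F\ge0$, integers $i\ge1$ and $R>0$,
$$\frac i\Lambda\,\mathbb E^0\int_0^{\zeta\wedge R}F(X_s)\,ds\le(i+R)\int F\,d\mathsf m_0.$$
Let $i\to\infty$ and then $R\to\infty$. For $F(\partial)=0$ we get
$$\mathbb E^0\int_0^\zeta F(X_s)\,ds\le\int F\,d(\mu_0+\nu).\tag{3.13}$$
In particular $\mathbb E^0\zeta<\infty$. The process does not reach infinity before $\zeta$, because a smooth cutoff $F_R$ at radius $R$ satisfies $|\mathcal A^kF_R|\le C/R$ on $\mathbf K$.

Hold $X$ at $X_{\zeta-}$ from time $\zeta$ on, and change time by $\int_0^{\cdot\wedge\zeta}(1-\vartheta(X_s))\,ds$. The held process is constant wherever this clock is constant. The result is a semimartingale $(\tau,\xi)$ with characteristics $\hat k(\tau,\xi)$, up to an integrable stopping time $S$.

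By (3.13), its expected occupation measure $\hat\mu$ satisfies $\hat\mu\le\mu_0$. Its terminal law $\hat\nu$ satisfies
$$\int F\,d\hat\nu=\mathbb E^0\int_0^\zeta(\vartheta F)(X_s)\,ds\le\int F\,d\nu\qquad(F\ge0).$$
Both are probability measures, so $\hat\nu=\nu$. We have thus obtained a generalized process with feedback $\hat k$.

It remains to compute its cost. Subtract (3.8) from (3.12), with $w=e^{C_0t}\rho$. This gives $\int\mathcal A^{\hat k}w\,d(\mu_0-\hat\mu)=0$. By (3.10), $\mathcal A^{\hat k}w\ge\frac12$, so $\hat\mu=\mu_0$. The cost is therefore $J_*$, by (3.12). Theorem 2.4(ii) is proved.

**Step 7 (uniform integrability).** Fix $u$ and write $\Theta=\Theta^u$. Let $S\le T$ be a stopping time and $A\in\mathcal F_S$. Form a trial process by freezing $\xi$ and setting $z=c=0$ after $S$ on $A$. Its squared residual is at most $C\,\mathbb E[\mathbf 1_A\rho(\xi(S))]$. Since $A$ is arbitrary, (H0) gives
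$$\mathbb E\Big[\sup_{t\ge S}\rho(\xi(t))+\int_S^T(|z|^2+\|c\|^2)\,dt\ \Big|\ \mathcal F_S\Big]\le C\rho(\xi(S)).\tag{3.14}$$

Now assume (H3). Let $R\ge R_0:=\sup_u\rho(\xi^u(0))$ and $S=\inf\{t:\rho(\xi(t))>R\}\wedge T$. For $\kappa\ge2$ put
$$\mathfrak B=\{(t,e):t\le S,\ |c(t,e)|>\kappa\sqrt R\},$$
$$\mathfrak E=\mathbb E\iint_{\mathfrak B}|c|^2\,d\pi\,dt,\qquad H(t)=\int_0^t\!\!\int_{\mathbf E}\mathbf 1_{\mathfrak B}|c|\,d\pi\,dt'.$$
We claim that $\mathfrak E=0$ for a value of $\kappa$ independent of $u$ and $R$.

We have $\mathbb EH(T)\le\mathfrak E/(\kappa\sqrt R)$. On $\{t<S\}$, (3.14) gives $\mathbb E[H(T)-H(t)\mid\mathcal F_t]\le C\sqrt R/\kappa$. Therefore
$$\mathbb EH(T)^2=2\,\mathbb E\int_0^T(H(T)-H(t))\,dH(t)\le C\mathfrak E/\kappa^2.$$
A point of $N$ in $\mathfrak B$ makes $\rho$ exceed $R$, so it can occur only at time $S$. The event $A$ that such a point occurs satisfies
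$$\mathbf P(A)=\mathbb E\iint_{\mathfrak B}d\pi\,dt\le\mathfrak E/(\kappa^2R).$$

Form a trial process $\tilde\Theta$ by subtracting $\iint\mathbf 1_{\mathfrak B}\Upsilon\,\widetilde N$ from $\xi$, and then freezing it after $S$ on $A$. Up to $S$ its jump integrand is $\tilde c=c\mathbf 1_{\mathfrak B^c}$.

By (H3), $|\Upsilon|\le C|c|$ on $\mathfrak B$. So $|\tilde\xi-\xi|\le CH(T)$, except on $A\times[S,T]$, where $|\tilde\xi|\le\sqrt R+CH(T)$. The contributions to the squared residual are bounded as follows.

* The shift of the state, and the change of $c$ in $b$ and $f$, contribute at most $C\,\mathbb EH(T)^2$.
* The change of $c$ in $\sigma$ contributes at most $C\sqrt R\,\mathbb EH(T)$, by the two bounds in (H3).
* The change of $c$ does not affect $g$ off $\mathfrak B$. On $\mathfrak B$ the trial jump is zero and $|g(\tilde c)|\le L\sqrt R$. This contributes at most $CR\,\mathbf P(A)$.
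* The frozen part, including its terminal error, contributes at most $CR\,\mathbf P(A)+C\,\mathbb EH(T)^2$.

Thus (H0) gives
$$\mathfrak E\le\|\tilde\Theta-\Theta\|^2\le C\mathfrak E/\kappa.$$
Since $\mathfrak E<\infty$, the claim follows for large $\kappa$.

The claim and (H3) imply $\rho(\xi(S))\le CR$. Put $\rho^*=\sup_t\rho(\xi(t))$. The event $\{\rho^*>R\}$ belongs to $\mathcal F_S$, so (3.14) yields
$$G(R):=\mathbb E(\rho^*-R)^+\le CR\,\mathbf P(\rho^*>R)=-CR\,G'(R)\quad\text{for a.e. }R\ge R_0.$$
As in Gehring's lemma [25], this integrates to $G(R)\le G(R_0)(R_0/R)^{1/C}$. By (3.1), the bound is uniform in $u$. Theorem 2.4 is proved.

**Step 8 (idle noise).** The generator of the enlarged system is
$$\mathcal A^vw+\tfrac12\operatorname{tr}(z^0z^{0\top}w_{yy})+\int\big[w(t,x,y+c^0)-w-w_y\cdot c^0\big]d\pi^0.$$
Setting $z^0=c^0=0$ shows that its subsolutions belong to $\mathcal S$. Every member of $\mathcal S$ that is convex in $y$ is one of its subsolutions, because the added terms are then nonnegative. Theorem 2.1 gives $J_*^{\rm cx}\le J_*^+\le J_*$.

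Suppose $w$ is not convex in $y$. If $W^0$ is present, then at some point the second term is unbounded below in $z^0$. If $\pi^0$ is infinite, the same is true of the third term: take $c^0$ to be a suitable constant on sets of arbitrarily large finite measure. So $w$ is not a subsolution of the enlarged system. This proves (i).

For (ii), take $w\in\mathcal S$ and $p\in\mathbf R^m$. Let $c=0$, and let $z$ have first column $Rp$ and all other columns zero. Divide (2.1) by $R^2$ and let $R\to\infty$. This gives $p^\top w_{yy}p\ge0$. So every subsolution is convex in $y$, and Theorem 2.5 is proved. ∎

## 4. A Linear Quadratic Example

Let $T=1$, $m=d=1$, $\mathbf U=[-1,1]$ and, at first, $\pi=0$. Take $x\equiv0$ and
$$-dy=u\,dt-z\,dW,\quad y(1)=0,\qquad J(u)=y(0)^2+\mathbb E\int_0^1\big(\tfrac12z^2-y^2\big)dt.\tag{4.1}$$
Conditions (H0)–(H3) hold. The control domain is convex and compact, the dynamics are linear, and the running cost is convex in $(z,u)$.

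**(1) No ordinary optimal control exists.** Put $Y(t)=\int_t^1u\,dt'$. Then $Y(t)=y(t)+\int_t^1z\,dW$, and the Itô isometry gives
$$J(u)=\tfrac12y(0)^2+\mathbb E\Big[\tfrac12Y(0)^2-\int_0^1Y^2dt\Big]+\mathbb E\int_0^1t\,z^2dt.$$
If $|Y(0)|=r$, then $|Y(t)|\le\min(r+t,1-t)$. Hence
$$J(u)\ge\tfrac12y(0)^2+\mathbb EF(|Y(0)|)+\mathbb E\int_0^1t\,z^2dt,\qquad F(r)=\frac{r^2}2+\frac{r^3}3-\frac{(1+r)^3}{12}.\tag{4.2}$$
Since $F'(r)=(1+r)(3r-1)/4$, the unique minimum of $F$ on $[0,1]$ is $F(1/3)=-7/54$.

Let $u_*$ be the deterministic control with $Y(t)=\min(\frac13+t,1-t)$. The costs of the controls $\operatorname{sgn}(W(\delta))\,u_*\mathbf 1_{(\delta,1]}$ tend to $-7/54$ as $\delta\downarrow0$. Thus
$$J_*=-7/54.$$
By (4.2), an optimal control would have $y(0)=0$, $z=0$ and $|Y(0)|=1/3$. The first two force $Y(0)=0$, a contradiction.

**(2) An optimal generalized feedback.** Start from $y_0=0$. While $\tau=0$ and $|y|<1/3$, use the limit of $k(t,\xi,v)$ as $z\to\infty$. In this phase physical time is stopped, $y$ is a Brownian motion, and $\ell=1/2$. Its mean duration is $1/9$.

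Afterwards use $z=0$ and follow $|y|=\min(\frac13+t,1-t)$. The total cost is $F(1/3)=J_*$.

**(3) Idle noise lowers the value.** Add an idle Brownian motion and use $u=\operatorname{sgn}(W^0(\delta))\mathbf 1_{(\delta,1]}$. Then $y(0)=0$, $z=0$, and $J(u)\le-(1-\delta)^3/3$. Since always $|y(t)|\le1-t$, we obtain
$$J_*^{\rm cx}=-1/3<J_*.$$
An idle Poisson process of intensity $3$ already lowers the value. Take $\delta=(\log2)/3$, and choose the sign according to whether a jump has occurred by time $\delta$. The cost is then at most $-(1-\delta)^3/3<-7/54$.

**(4) The Euler discretization has the wrong limit.** On a uniform grid of mesh $\delta$, consider
$$y_i=\mathbb E_i[y_{i+1}]+\delta u_i,\qquad z_i=\delta^{-1}\mathbb E_i[y_{i+1}\Delta W_i],$$
with terminal value zero and cost $y_0^2+\delta\sum_i\mathbb E(\frac12z_i^2-y_i^2)$.

Take $u_0=0$. For $i\ge1$, take $u_i=1$ if $|\Delta W_0|$ exceeds its median, and $u_i=-1$ otherwise. This sign is a centered even function of $\Delta W_0$. So $y_0=0$, every $z_i$ vanishes, and $|y_i|=1-i\delta$ for $i\ge1$.

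Since $|y_i|\le1-i\delta$ for every discrete control, the discrete optimal values converge to $-1/3$, and not to $J_*$.

**(5) Dependence of $g$ on $z$ can destroy existence.** Now let $\pi(\mathbf E)=1$ and include the jump term in the backward equation. Take
$$dx=\int_{\mathbf E}z\,\widetilde N(de\,dt),\quad x(0)=0,\qquad J(u)=y(0)^2+\mathbb E\Big[\tfrac12x(1)^2+\int_0^1\big(\tfrac12\|c\|^2-y^2\big)dt\Big].$$
Conditions (H0)–(H2) hold, and only the last bound in (H3) fails.

Since $\mathbb Ex(1)^2=\mathbb E\int_0^1z^2dt$, inequality (4.2) holds with $z^2+\|c\|^2$ in place of $z^2$. Again $J_*=-7/54$. Along any minimizing sequence, (4.2) forces $y(0)\to0$ and $|Y(0)|\to1/3$ in probability. It follows that
$$\mathbb E\int_0^1(z^2+\|c\|^2)\,dt\to\tfrac19,\qquad\mathbb E\int_0^1t\,(z^2+\|c\|^2)\,dt\to0.$$
As $|y|\le1$, we have $|c|\le2$. Hence $\mathbb E\int_0^1\|c\|^2dt\to0$, and so $\mathbb Ex(1)^2\to1/9$.

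On the other hand, $x(1)\to0$ in probability. Indeed, for each $\delta>0$, the increment of $x$ after time $\delta$ tends to zero in $L^2$. Before $\delta$, a jump has probability at most $\delta$, and the compensator is $O(\sqrt\delta)$ in $L^2$.

So no minimizing sequence satisfies Theorem 2.4(ii)(a). By that theorem, no optimal generalized process exists.

## 5. Concluding Remarks

For deterministic data satisfying (H0)–(H2), treating $(z,c)$ as controls gives an exact duality for Problem C and a necessary and sufficient optimality condition. Under the same assumptions, the only obstruction to an optimal generalized feedback is escape of the terminal second moment. This cannot happen without jumps or under (H3). It can happen when the jump coefficient is linear in $z$.

The supremum in (2.2) is not claimed to be attained. The closed loop in Theorem 2.4 is solved in the weak sense, and its uniqueness is not claimed. Random coefficients, and data that are unbounded in $u$, are not covered.
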